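# Vicious Walkers with General Steps: Domain of Attraction of the Gaussian Orthogonal Ensemble and Heavy-Tailed Scaling Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number $n\ge4$ of independent random walks on the line, with steps distributed as a nondegenerate variable $X$, conditioned to keep their order up to time $t$. Without any moment assumption, we prove that their positions at time $t$ can be normalized to converge to the eigenvalues of the Gaussian orthogonal ensemble if and only if $E\min(|X|,y)^{n-1}$ is slowly varying in $y$. For balanced regularly varying tails of any index $\alpha>2$, we determine the exact asymptotics of the survival probability and the scaling limit. If $\alpha<n-1$ is not an integer, all but $\lceil\alpha\rceil$ walkers leave the group by one jump each, at times of order one. When the order is imposed forever, these walkers are sent to infinity and the others converge to Dyson's Brownian motion with $\lceil\alpha\rceil$ particles.

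PACS numbers: 05.40.Fb, 02.50.Cw, 02.10.Yn

---

Vicious walkers are independent one-dimensional random walks that are required to keep their initial order [1]. For simple random walks, Katori and Tanemura [2] distinguished two ways of imposing this requirement. In their case (A) it is imposed up to the time of observation, and the rescaled positions become the eigenvalues of the Gaussian orthogonal ensemble (GOE). In their case (B) it is imposed forever, and the limit is Dyson's Brownian motion with $\beta=2$ [3], associated with the Gaussian unitary ensemble (GUE).

Survival is a rare event, so the central limit theorem does not tell us which other walks have these limits. Eichelsbacher and König [4] obtained both limits under high moment assumptions. Denisov and Wachtel [5] showed that a finite moment of order $n-1$ suffices for $n\ge4$ walkers; see [6,7] for general cones and invariance principles. In [8] they treated power-law tails of index $\alpha\in(n-2,n-1)$ and found that one extreme walker leaves by a large jump. This is the closest earlier work. The expectation that more walkers leave for smaller $\alpha$ is, as far as we know, also theirs.

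In this paper we give a necessary and sufficient condition for the GOE limit, for each $n\ge4$ and among all step distributions. It is the Lévy–Khinchin–Feller condition for attraction to the normal law, with the exponent $2$ replaced by $n-1$. We also solve cases (A) and (B) for balanced regularly varying tails of every index $\alpha>2$, including the integers at which the number of departing walkers changes. Both results rest on one estimate, which says that large steps taken late contribute little to survival.

Let $X_i(k)$, $1\le i\le n$, $k\ge1$, be independent copies of $X$. Fix $x$ in $W=\{x_1<\dots<x_n\}$ and put
$$S_i(k)=x_i+X_i(1)+\dots+X_i(k),\qquad \tau=\min\{k:S(k)\notin W\}.$$
Paths are interpolated linearly. We write
$$R=\sqrt t,\qquad S^t(u)=S(ut)/R\quad(0\le u\le1),\qquad \nu=n(n-1)/2,$$
$$T(y)=P(|X|>y),\qquad M_r(y)=E(|X|\wedge y)^r .$$
In any dimension, $h(z)=\prod_{i<j}(z_j-z_i)$. The GOE law has density proportional to $h(y)e^{-|y|^2/2}$ on $W$.

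For $z\in\overline W$, let $\lambda^z(u)$ be the ordered eigenvalues of $\mathrm{diag}(z)+B(u)$, where $B$ is a standard Hermitian Brownian motion. For a bounded functional $F$ on $C([0,1],\mathbb R^n)$ set
$$G_F(z)=E\big[F(\lambda^z)/h(\lambda^z(1))\big],\qquad G=G_1 .$$
The process $\lambda^z$ is the $h$-transform of Brownian motion killed on leaving $W$ [3,9]. Hence, for Brownian motion started at $z\in W$,
$$E_z^{\rm BM}[F;\ \text{no collision in }[0,1]]=h(z)G_F(z). \tag{1}$$
Thus $\mathbf Q_z(F)=G_F(z)/G(z)$ is the law of the nonintersecting Brownian motions on $[0,1]$ studied in [2]. Under $\mathbf Q_0$ the final position has the GOE law.

*Case* (A). We condition on $\tau>t$ and observe the walk up to time $t$.

**Theorem 1.** *Let $n\ge4$, let $X$ be nondegenerate, and fix $x\in W$. The following are equivalent.*

(i) *There are $a_t>0$ and $c_t\in\mathbb R$ such that $((S_i(t)-c_t)/a_t)_{i\le n}$, given $\tau>t$, converges to the GOE law.*

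(ii) *$M_{n-1}$ is slowly varying at infinity.*

*If they hold, $X$ has finite variance. With the normalization $EX=0$, $EX^2=1$, the law of $S^t$ given $\tau>t$ then converges to $\mathbf Q_0$, and $P(\tau>t)\asymp M_{n-1}(R)R^{-\nu}$.*

To describe what happens outside this domain, assume that $EX=0$, $EX^2=1$, and
$$T\text{ is regularly varying of index }-\alpha,\quad \alpha>2,\qquad P(\pm X>y)/T(y)\to p_\pm . \tag{2}$$
Let $m$ be the largest integer not exceeding $n$ with $E|X|^{m-1}<\infty$, and put $q=n-m$. Then $m\ge3$, and $m=\min(n,\lceil\alpha\rceil)$ for noninteger $\alpha$. We call $X$ *critical* if $\alpha=m<n$. Define
$$
\begin{aligned}
e&=q, &\rho(t)&=T(R)^{q}R^{-m(m-1)/2} &&\text{(noncritical)},\\
e&=q-1, &\rho(t)&=T(R)^{q-1}M_m(R)R^{-m(m+1)/2} &&\text{(critical)}.
\end{aligned}
$$

We use the following result of [5]. For $m\ge3$ walkers whose steps have mean zero, variance one, and finite moments of orders $m-1$ and $2+\delta$ for some $\delta>0$, the limit
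$$V_m(z)=\lim_{k\to\infty}E_z[h(S(k));\tau>k] \tag{3}$$
is finite, positive, and harmonic for the killed walk. The Doob transform by $V_m$, started at a fixed point and diffusively rescaled, converges to Dyson's Brownian motion started at the origin.

A *schedule* $d=(d_1,\dots,d_n)$ of type $a\in\{0,\dots,q\}$ consists of finite integer departure times
$$1\le d_1\le\dots\le d_{q-a},\qquad 1\le d_n\le\dots\le d_{n-a+1}$$
for the lowest $q-a$ and the highest $a$ walkers. The other $m$ walkers have $d_i=\infty$ and form the *core*, whose position is denoted by $S^\circ$. Let $|d|$ be the last departure time, with $|d|=0$ if $q=0$. Let $O_d(k)$ be the event that, at each integer time $s\le k$, the walkers with $d_i>s$ are in strictly increasing order. The weight
$$u_d=p_+^a\,p_-^{q-a}\,E[V_m(S^\circ(k));O_d(k)]$$
does not depend on $k\ge|d|$.

For $y_1<\dots<y_e$, let $z(y)\in\overline W$ be obtained by inserting $n-e$ zeros. Define a measure on paths by
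$$\mu_a(F)=\int G_F(z(y))\,h(y)\prod_{i=1}^e\alpha|y_i|^{n-e-\alpha-1}\,dy,$$
where the integral is over ordered $y$ with exactly $a$ positive coordinates. Thus $\mu_a=0$ unless $0\le a\le e$, and $\mu_0(F)=G_F(0)$ if $e=0$. For a schedule of type $a$, put $\mu_d=\mu_a$ in the noncritical case and $\mu_d=\mu_{a-1}+\mu_a$ in the critical case.

**Theorem 2.** *Let $n\ge4$ and assume* (2). *The measure $\Lambda=\sum_du_d\mu_d$ has finite positive mass, and*
$$P(\tau>t)\sim\Lambda(1)\rho(t).$$
*Given $\tau>t$, the path $S^t$ converges in law to $\Lambda/\Lambda(1)$ in $C([\varepsilon,1],\mathbb R^n)$, for every $\varepsilon\in(0,1)$.*

The limit is a mixture of the laws $\mathbf Q_z$ in which $e$ particles start away from the origin. For $2<\alpha<n-1$ the survival exponent is
$$\frac{\alpha(n-m)}2+\frac{m(m-1)}4 .$$
It grows linearly in $n$, whereas Fisher's exponent is $n(n-1)/4$. The case $q=0$ is known [5,7], and the survival asymptotics for $q=1$ with pure power tails of noninteger index is that of [8].

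*Case* (B). We now let $t\to\infty$ while keeping the time of observation fixed.

**Theorem 3.** *Let $n\ge4$ and assume* (2). *Given $\tau>t$, the finite-dimensional distributions of $S$ converge in $[-\infty,\infty]^n$ to those of the following process.*

*A schedule $d$ is chosen with probability $u_d\mu_d(1)/\Lambda(1)$. From time $d_i$ on, walker $i$ is at $-\infty$ if it lies below the core and at $+\infty$ if it lies above. Up to any time $k\ge|d|$, the finite coordinates have the law of the free walks weighted by $V_m(S^\circ(k))\mathbf 1_{O_d(k)}$. In particular, the core converges under diffusive scaling to Dyson's Brownian motion with $m$ particles.*

The thresholds in the two cases are therefore different. If $X$ is symmetric and $T(y)\sim cy^{1-n}$, case (A) gives the $n\times n$ GOE, while case (B) gives only the $(n-1)\times(n-1)$ GUE.

We turn to the proofs. Until the last part, where we show that (i) implies (ii), we assume
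$$n\ge3,\qquad EX=0,\qquad EX^2=1,\qquad E|X|^\kappa<\infty,\quad \kappa=2+\delta,\quad 0<\delta\le1 .$$
Constants may depend on $n$, $x$ and the law of $X$, but not on $t$. Put
$$\Theta(t)=R^{-\nu}\prod_{r=3}^{n-1}M_r(R),\qquad \varphi_b(z)=\prod_{i<j}\min\Big(1,\frac{|z_j-z_i|+b}{R}\Big).$$

*Preliminary estimates.* For $0\le\theta\le1/2$ let
$$G_{F,\theta}(z)=E\big[F(\lambda^z((\cdot-\theta)_+))/h(\lambda^z(1-\theta))\big].$$
If $F$ is bounded and continuous, this function is continuous in $(\theta,z)$. Indeed, the eigenvalues depend continuously on $z$, so only uniform integrability is needed. For $u\in[1/2,1]$, the GUE density shows that $Eh(\lambda^0(u))^{-2}$ is bounded. The density of $\mathrm{diag}(z)+B(u)$ with respect to the law of $B(u)$ has all moments locally bounded in $z$. Hölder's inequality then bounds $Eh(\lambda^z(u))^{-3/2}$ locally.

We also have
$$G(z)\asymp\prod_{i<j}(1+z_j-z_i)^{-1}. \tag{4}$$
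The lower bound follows from Weyl's inequality $|\lambda_i^z(1)-z_i|\le\|B(1)\|$. For the upper bound, split $z$ into clusters at the gaps larger than one. In (1), ignore collisions between different clusters, and use translation invariance and local boundedness of $G$ within each cluster.

By (4) and scaling, $G_{F,\theta}$ is bounded. Also $\mu_a(1)<\infty$: its integrand is at most $C\prod_i(1\wedge|y_i|)^{n-e}|y_i|^{-\alpha-1}$, and $n-e>\alpha$ when $e\ge1$.

We use Donsker's theorem in the following form. Start the walk from $z\in W$ at an integer time $\theta t\le t/2$, and extend its rescaled path by $z/R$ on $[0,\theta]$. For bounded Lipschitz $F$,
$$E[F;\tau>t]=h(z/R)G_{F,\theta}(z/R)+o(1), \tag{5}$$
uniformly in $z$ and $\theta$. To see the uniformity, couple the rescaled increments with Brownian motion so that their uniform distance tends to zero in probability. Then use that the minimum of a Brownian motion over a time at least $1/2$ has a bounded density. Formulas (1), (4) and (5) hold for any number of walkers.

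**Lemma 1.** *Let $Z$ be a single walk started at $0$, and let $s\le b^2$. Let $Z^*=\max_{k\le s}|Z(k)|$, and let $J$ be the largest modulus of its first $s$ steps. For each $p>0$,*
$$E[(1+Z^*/b)^p;J\le b]\le C_p. \tag{6}$$
*If $g\ge0$ is nondecreasing and $g(cy)\le c^pg(y)$ for $c\ge1$, then*
$$E[g(b+Z^*);J>b]\le C_p\,b^2\,E[g(|X|);|X|>b]. \tag{7}$$

*Proof.* The variable $Y=X\mathbf 1_{|X|\le b}/b$ satisfies $Ee^{\pm Y}\le1+|EY|+EY^2\le1+2b^{-2}$. The maximal inequality gives $P(Z^*>ub,\,J\le b)\le2e^{2-u}$, and hence (6).

For (7), sum over the position of a largest step and condition on its modulus $y>b$. If $Z'$ is the walk made of the other steps, then $g(b+Z^*)\le g(y)(2+Z'^*/y)^p$. Apply (6) to $Z'$ with $y$ in place of $b$. ∎

*Large steps at late times.* Given an integer $L\ge2$, put $b_l=L^l$ and $s_l=b_l^2$. *Block $l$* consists of the steps at times $s_l<k\le s_{l+1}$. It is *calm* if all these steps have modulus at most $b_{l+1}$.

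**Lemma 2.** *There are $L$ and $l_0$ such that, for $l\ge l_0$,*
$$E[\varphi_{b_l}(S(s_l));\tau>s_l]\le Cb_l^{\delta/6}\Theta(t)\qquad(b_l\le R), \tag{8}$$
$$E[\varphi_{b_{l+1}}(S(s_{l+1}));\tau>s_{l+1},\text{ block }l\text{ not calm}]\le Cb_l^{-5\delta/6}\Theta(t)\qquad(b_{l+1}\le R). \tag{9}$$

*Proof.* We construct a Lyapunov function. Set
$$\gamma(N)=\sum_{i=1}^N(n-i)_+,\qquad \tilde\gamma(N)=\sum_{i=1}^N\max(n-i,\kappa).$$
These satisfy
$$\gamma(N)+\kappa j\le\tilde\gamma(N+j). \tag{10}$$
For a finite list $\mathcal Y$ of real numbers, with moduli $y_{(1)}\ge y_{(2)}\ge\cdots$, let $N_{\mathcal Y}(y)$ be the number of moduli exceeding $y$. For $1\le b\le R$ define
$$H_b(\mathcal Y)=\exp\int_b^R\tilde\gamma(N_{\mathcal Y}(y))\frac{dy}y=\prod_i\Big(\frac{(y_{(i)}\vee b)\wedge R}{b}\Big)^{\max(n-i,\kappa)}.$$
Adding an entry or increasing a modulus does not decrease $H_b$. Multiplying one of the numbers $y_{(i)}\vee b$ by $c\ge1$ multiplies $H_b$ by at most $c^n$.

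With independent copies $X_1,X_2,\dots$ of $X$, put
$$\psi_{b,j}(z)=b^{\kappa j}E[H_b(z,X_1,\dots,X_j);\ |X_1|,\dots,|X_j|>b],\qquad \Psi_b=b^\nu\sum_{j=0}^{n-3}\psi_{b,j}.$$
The term $\psi_{b,j}$ accounts for $j$ large steps still to be taken. Each receives the weight $b^\kappa$, slightly more than the number $b^2$ of available times.

Since $|z_j-z_i|+b\le3(|z_i|\vee|z_j|\vee b)$, we have
$$\varphi_b\le3^\nu R^{-\nu}\Psi_b. \tag{11}$$
Moreover,
$$\psi_{b,j+1}\le(j+1)\,E|X|^\kappa\,\psi_{b,j}\qquad(j\ge n-3). \tag{12}$$
Indeed, the smallest of the $j+1$ added moduli has rank at least $n-2$ in the list, so it contributes a factor at most $(|X|/b)^\kappa$.

Consider a block with $b=b_l$, $b'=Lb\le R$ and length $s=b'^2-b^2$. For $A\subset\{1,\dots,n\}$ with $|A|=a$, let $\mathcal B_A$ be the event that exactly the walkers in $A$ make a step of modulus larger than $b'$. We claim that, for $b$ sufficiently large depending on $L$,
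$$E_z[\Psi_{b'}(S(s));\tau>s,\mathcal B_A]\le C_0L^{\delta/12}(L^2b^{-\delta})^a\,\Psi_b(z), \tag{13}$$
where $C_0$ is independent of $L$, $b$, $R$ and $z\in W$.

Let $Z_i^*$ be the maximal displacement of walker $i$ in the block. For every list $\mathcal Y$, the properties of $H$ give
$$H_{b'}(S(s),\mathcal Y)\le C\,H_{b'}\big(z,\mathcal Y,(b'+Z_i^*)_{i\in A}\big)\prod_{i\notin A}(1+Z_i^*/b')^n. \tag{14}$$
Of the condition $\tau>s$ we retain only that the walkers in $I=\{i\notin A:|z_i|\le b'\}$ stay ordered. By (4) and (5), this has probability at most $C\omega$, where
$$\omega=\prod_{i<j,\ i,j\in I}\frac{|z_i|\vee|z_j|\vee b}{b'} .$$
The error in (5) is absorbed for large $b$ because $\omega\ge L^{-\nu}$.

For $y\in(b,b')$, at least $n-a-N_z(y)$ walkers of $I$ start in $[-y,y]$. They form at least $\nu-\gamma(N_z(y)+a)$ pairs. Therefore
$$\omega\le L^{-\nu}\exp\int_b^{b'}\gamma(N_z(y)+a)\frac{dy}y .$$

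By Hölder's inequality and (6), the walkers outside $A$ contribute at most $C\omega^{1-\delta/(12\nu)}\le CL^{\delta/12}\omega$ to the expectation of (14). The walkers in $A$ are independent of them, and we apply (7) to each of these. The left side of (13) is thus at most
$$CL^{\delta/12}(L^2b^{-\delta})^ab^\nu\sum_{j=0}^{n-3}b^{\kappa(j+a)}\,e^{\int_b^{b'}[\gamma(N_z(y)+a)+\kappa j]\,dy/y}\,E[H_{b'}(z,X_1,\dots,X_{j+a});\text{ all }|X_i|>b'].$$
By (10), the $j$th summand is at most $\psi_{b,j+a}(z)$. Now (12) proves (13).

Choose $L$ with $2^nC_0\le L^{\delta/12}$. Then choose $l_0$ so that (13) holds and $L^2b_l^{-\delta}\le1$ for $l\ge l_0$. Summing (13) over $A$ shows that $E[\Psi_{b_l}(S(s_l));\tau>s_l]$ grows by a factor at most $L^{\delta/6}$ per block.

At the fixed initial level $l_0$, bound $H$ by the sum over all assignments of its exponents to its entries. The entries are independent, and each entry $Y$ satisfies $E(1+|Y|\wedge R)^r\le CM_r(R)$. The exponents are $n-1,\dots,3$, followed by copies of $\kappa$, and $M_\kappa$ is bounded. The initial value is therefore at most $CR^\nu\Theta(t)$.

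Together with (11), this proves (8). Summing only over $A\ne\emptyset$ in the last block gives (9). ∎

*Calm blocks.* From now on $L$ is fixed. Let $l_t$ be the largest integer with $s_{l_t}\le t$, and let $\mathcal C_l$ be the event that blocks $l,\dots,l_t-1$ are calm. Write $P_{l,z}$ for the law of the walk started from $z\in W$ at time $s_l$, and put $S^{t,l}(u)=S(ut\vee s_l)/R$. As in [4,5], we use the Vandermonde martingale and estimate its overshoot.

**Lemma 3.** *For all sufficiently large $l$ and $t\ge s_l$,*
$$P_{l,z}(\tau>t,\mathcal C_l)\le C\varphi_{b_l}(z). \tag{15}$$
*Fix $l$, $K$ and a Lipschitz functional $F$ with $|F|\le1$. As $t\to\infty$, uniformly in $|z|\le KR$,*
$$\big|E_{l,z}[F(S^{t,l});\tau>t,\mathcal C_l]-(hG_F)(z/R)\big|\le\big(Cb_l^{-\delta/3}+o(1)\big)\varphi_{b_l}(z). \tag{16}$$
*The constant $C$ does not depend on $l,z,K,F$.*

*Proof.* All blocks from $l$ on are calm with probability at least $1-Cb_l^{-\delta}\ge1/2$. Let $\bar P$ be the law conditioned on this event. Under $\bar P$ the steps are independent and bounded, and the $n$ steps at any one time have the same law.

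It follows that $h(S(k))$ is a martingale [10]. Indeed, the mean of $h(y+\text{step})$ is an antisymmetric polynomial in $y$ with leading part $h(y)$, so it equals $h(y)$.

Put $D_b(y)=\prod_{i<j}(|y_j-y_i|+b)$ and, for $r\ge l$,
$$v_r=\bar E[h(S(s_r));\tau>s_r],\qquad w_r=\bar E[D_{b_r}(S(s_r));\tau>s_r].$$
Let $J_r$ be the largest modulus of a step in block $r$, and $Z_r^*$ the largest displacement in that block. If $\tau$ lies in the block, some pair of walkers is at distance at most $2J_r$ at time $\tau$. Hence
$$|h(S(\tau))|\le CD_{b_r}(S(s_r))\,\frac{J_r}{b_r}\Big(1+\frac{Z_r^*}{b_r}\Big)^\nu .$$
Since $\bar EJ_r^\kappa\le Cb_r^2$, optional stopping, Cauchy–Schwarz and (6) give
$$|v_{r+1}-v_r|\le Cb_r^{-\delta/3}w_r .$$

If all gaps at time $s_{r+1}$ exceed $\eta b_{r+1}$, then $D_{b_{r+1}}\le(1+1/\eta)^\nu h$ there. By the central limit theorem, the conditional probability that some gap has modulus at most $\eta b_{r+1}$ is at most $C\eta$ for large $r$, uniformly in $S(s_r)$. By Cauchy–Schwarz and (6), that event contributes at most $C\sqrt\eta\,w_r$ to $w_{r+1}$. Fixing $\eta$ small, we get
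$$w_{r+1}\le Cv_{r+1}+\tfrac12w_r .$$
For large $l$, the two inequalities imply $w_{r+1}\le Cw_l+\frac34\max_{l\le i\le r}w_i$. Consequently
$$w_r\le CD_{b_l}(z),\qquad |v_r-h(z)|\le Cb_l^{-\delta/3}D_{b_l}(z). \tag{17}$$

In particular, $\bar P(\tau>s_r)\le Cb_r^{-\nu}D_{b_l}(z)$. The same argument applies to any subset of the walkers. Split $z$ at its gaps larger than $R$ and apply this bound to each cluster with $r=l_t$. Independence of the clusters gives (15).

Next let $\Omega_r=\max_{s_l\le k\le s_r}|S(k)-z|$, so that $\Omega_r\le C\sum_{l\le i<r}Z_i^*$. For the $i$th term, apply (17) from time $s_{i+1}$, then (6) in block $i$, and then (17) up to time $s_i$. This gives
$$\bar E[h(S(s_r))\,\Omega_r;\tau>s_r]\le C\sum_{l\le i<r}b_iw_i\le Cb_rD_{b_l}(z). \tag{18}$$

To prove (16), fix $\varepsilon>0$ and take $r=l_t-N$ with $N$ large and fixed. Then $\theta=s_r/t\le L^{-2N}$. Condition on a calm ordered path up to time $s_r$, ending at $y$.

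Dropping calmness of the remaining blocks changes the conditional expectation by $o(1)$. Replacing the rescaled path on $[0,\theta]$ by $y/R$ moves it by at most $2\Omega_r/R$. By (5) and the boundedness and continuity of $G_{F,\theta}$, the conditional expectation is therefore
$$h(y/R)\{G_F(z/R)+\mathcal E\}+o(1),\qquad |\mathcal E|\le\varepsilon+C_{\varepsilon,K,F}\,\Omega_r/R .$$
Averaging with (17) and (18) gives $R^{-\nu}v_rG_F(z/R)$, with an error at most
$$\big(C\varepsilon+C_{\varepsilon,K,F}L^{-N}+o(1)\big)R^{-\nu}D_{b_l}(z).$$
For $|z|\le KR$ we have $R^{-\nu}D_{b_l}(z)\le C_K\varphi_{b_l}(z)$. This error is thus negligible when we let $t\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$.

It remains to replace $v_r$ by $h(z)$ and to undo the conditioning on calmness. By (17), this costs at most $Cb_l^{-\delta/3}R^{-\nu}D_{b_l}(z)G(z/R)$. By (4), that is at most $Cb_l^{-\delta/3}\varphi_{b_l}(z)$, with $C$ independent of $K$. ∎

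*Reduction to finitely many steps.* Let $k=s_l$ with $l$ large. Decompose the complement of $\mathcal C_l$ according to the last block before $l_t$ that is not calm. Applying (15) after this block, and then (9), gives
$$P(\tau>t,\mathcal C_l^c)\le C\sum_{r\ge l}b_r^{-5\delta/6}\,\Theta(t)\le Ck^{-\delta/12}\Theta(t).$$
Hence, for any event $A$ determined by the first $k$ steps,
$$P(A,\tau>t)\le CE[\varphi_{\sqrt k}(S(k));A,\tau>k]+Ck^{-\delta/12}\Theta(t). \tag{19}$$
Taking for $A$ the whole space and using (8), we obtain a bound that requires no regularity of the tails:
$$P(\tau>t)\le C\,t^{-n(n-1)/4}\prod_{r=3}^{n-1}M_r(\sqrt t). \tag{20}$$

Finally, let $Y_t$ be a function of the first $k$ steps, with $|Y_t|\le1$, that vanishes when $|S(k)|$ exceeds a fixed multiple of $R$. By (16) and (8),
$$\big|E[Y_tF(S^{t,l});\tau>t]-E[Y_t\,(hG_F)(S(k)/R);\tau>k]\big|\le\big(Ck^{-\delta/12}+o(1)\big)\Theta(t). \tag{21}$$

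*Proof of Theorems 2 and 3.* Karamata's theorem [11] gives $M_r(y)\sim\frac r{r-\alpha}y^rT(y)$ for $r>\alpha$. Since $M_r$ is bounded for $r<m$, we have $\Theta(t)\asymp\rho(t)$.

In the critical case $M_m$ is slowly varying and unbounded. The inequality $M_m(y)-M_m(y/2)\ge(1-2^{-m})y^mT(y)$ then shows that $y^mT(y)=o(M_m(y))$. We can therefore let $B_t\to\infty$ so slowly that
$$
\begin{aligned}
E[(1+|X|\wedge R)^m;\ |X|\notin(B_t,R/B_t)]&=o(M_m(R)),\\
E[|X|^m;\ B_t<\pm X<R/B_t]&=(p_\pm+o(1))M_m(R).
\end{aligned}\tag{22}
$$
In the noncritical case put $B_t=\sqrt R$.

Fix $k=s_l$. Let $A_{k,K}$ be the event that, among the $nk$ steps up to time $k$,

- exactly $e$ have modulus in $(R/K,KR]$;
- in the critical case, one more has modulus in $(B_t,R/B_t)$;
- all the others have modulus at most $K$.

We first show that
$$\lim_{K\to\infty}\limsup_{t\to\infty}\ \Theta(t)^{-1}E[\varphi_{\sqrt k}(S(k));A_{k,K}^c]=0. \tag{23}$$
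If $\xi_1\ge\xi_2\ge\cdots$ are the moduli of the steps, then
$$\varphi_{\sqrt k}(S(k))\le C_kR^{-\nu}\prod_{i=1}^{n-1}(1+\xi_i\wedge R)^{n-i}.$$
Sum over the possible positions of $\xi_1,\dots,\xi_{n-1}$. The expectation is then bounded by a product of one-step expectations, of total order $\Theta(t)$. Each way in which $A_{k,K}$ can fail makes one factor small:

- If $e\ge1$, the restriction $\xi_1>KR$ gains a factor $O(K^{-\alpha})$ in the limit.
- If $e\ge1$, the restriction $\xi_e\le R/K$ gains a factor $O(K^{\alpha-(n-e)})$.
- The restriction $\xi_{q+1}>K$ gains a factor of order $E[(1+|X|)^{m-1};|X|>K]$.
- In the critical case, $\xi_q\notin(B_t,R/B_t)$ gains $o(1)$, by (22).

This proves (23).

We next evaluate the second expectation in (21) on $A_{k,K}$, where there are $q$ large steps. If two of them belong to one walker, at least $m+1$ walkers stay in a bounded interval. By (4), the contribution is $O(T(R)^eR^{-m(m+1)/2})=o(\rho(t))$.

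Suppose then that the large steps belong to different walkers. After division by $T(R)$, the law of $X/R$ on $1/K<|y|\le K$ converges weakly to $p_\pm\alpha|y|^{-\alpha-1}dy$. Thus we may disregard the possibility that two of the $e$ largest steps differ by a bounded amount.

A walker can jump upward without destroying the order only if all walkers above it have jumped farther, at the same time or earlier. The same holds downward. For large $t$, the event $\tau>k$ therefore means that the large steps follow a schedule $d$, that their values increase with the index of the walker, and that $O_d(k)$ occurs.

Let $y$ be the ordered vector of the $e$ steps of largest modulus, divided by $R$. Then $G_F(S(k)/R)=G_F(z(y))+o(1)$. In the noncritical case,
$$h(S(k)/R)=R^{-m(m-1)/2}\,h(S^\circ(k))\Big(h(y)\prod_i|y_i|^m+o(1)\Big).$$
In the critical case, with $\zeta$ denoting the step of intermediate size,
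$$h(S(k)/R)=R^{-m(m+1)/2}\,|\zeta|^m\,h(S^\circ(k))\Big(h(y)\prod_i|y_i|^{m+1}+o(1)\Big).$$
The step $\zeta$ belongs to the walker just above or just below the core. By (22), these two possibilities produce the two terms of $\mu_d$.

Now fix $k_0\le k$, also a sufficiently large member of the sequence $(s_l)$. Let $f$, with $|f|\le1$, be a continuous function of finitely many positions in $[-\infty,\infty]^n$, at times up to $k_0$. Write $f^d$ for its value when the departed walkers of schedule $d$ are placed at $\pm\infty$. Let $F$ be Lipschitz, with $|F|\le1$, and depend only on the path on $[\varepsilon,1]$. Then $F(S^{t,l})=F(S^t)$ for large $t$.

Let $\mathcal D$ be the event that at least $q$ steps up to time $k_0$ have modulus larger than $B_t$. For large $t$ it contains $A_{k_0,K}$. By (19) and (23),
$$\limsup_{t\to\infty}P(\mathcal D^c,\tau>t)/\rho(t)\le Ck_0^{-\delta/12}.$$
Apply (21) with $Y_t=f\mathbf 1_{\mathcal D\cap A_{k,K}}$, and use (19) and (23) on $A_{k,K}^c$. Only the finitely many schedules with $|d|\le k_0$ occur. Letting $t\to\infty$ and then $K\to\infty$, we obtain
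$$\limsup_{t\to\infty}\Big|\frac{E[fF(S^t);\tau>t]}{\rho(t)}-\sum_{|d|\le k_0}p_+^ap_-^{q-a}E[f^dh(S^\circ(k));O_d(k)]\,\mu_d(F)\Big|\le Ck_0^{-\delta/12}. \tag{24}$$

Let $\tau^\circ$ be the time at which the core loses its order. For $|d|\le k_0$ we have $O_d(k)=O_d(k_0)\cap\{\tau^\circ>k\}$. By (3), the conditional expectation of $h(S^\circ(k))\mathbf 1_{\tau^\circ>k}$ given the first $k_0$ steps tends, as $k\to\infty$, to $V_m(S^\circ(k_0))\mathbf 1_{\tau^\circ>k_0}$. The means also converge, by (3) and harmonicity. Scheffé's lemma gives convergence in $L^1$.

We may thus replace the expectations in the sum in (24) by $E[f^dV_m(S^\circ(k_0));O_d(k_0)]$. Taking $f=F=1$ and using (20) shows that $\Lambda(1)<\infty$. The schedule in which all $q$ walkers leave at time one, on a side with $p_\pm>0$, shows that $\Lambda(1)>0$.

Finally let $k_0\to\infty$. The choice $f=1$ proves Theorem 2. The choice $F=1$ proves the convergence in Theorem 3. After time $|d|$ the core is the Doob transform by $V_m$, so the last assertion of Theorem 3 follows from [5]. ∎

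*Proof that* (ii) *implies* (i). If $e=0$, all steps on $A_{k,K}$ are $o(R)$. The preceding proof then allows every bounded Lipschitz $F$ on $C([0,1],\mathbb R^n)$, and the limit is $\mathbf Q_0$. If $m=n$, that proof does not use (2). It therefore shows, for $n\ge3$ and finite moments of orders $n-1$ and $2+\delta$, that
$$P(\tau>t)\asymp R^{-\nu},\qquad \text{the law of }S^t\text{ given }\tau>t\text{ tends to }\mathbf Q_0 . \tag{25}$$

Condition (ii) implies that all moments of order less than $n-1$ are finite, so we may take $\delta=1/2$. By Minkowski's inequality, (ii) is unchanged by centering $X$, and it is clearly unchanged by scaling. If $M_{n-1}$ is bounded, (25) applies.

Otherwise $m=n-1$. Every sequence of times has a subsequence along which $E[|X|^m;0<\pm X\le R]/M_m(R)$ converges to limits $p_\pm$ with sum one. Along it (22) holds. This is the only information on the tails used in the critical case with $q=1$ and $e=0$. Hence the conditioned path tends to $\mathbf Q_0$ along the subsequence, and $P(\tau>t)R^\nu/M_{n-1}(R)$ has a finite positive limit. This proves (i) and the last assertions of Theorem 1. ∎

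*Proof that* (i) *implies* (ii). We now drop all moment assumptions. We may take $EX=0$ whenever $E|X|<\infty$. Let $Z$ be a free walk started at $0$. We show successively that $X$ is attracted to the normal law, that it has a moment of order $n-3/2$, and that (ii) holds.

The event $\tau>t$ is increasing in the steps of walker $n$ and decreasing in those of walker $1$. Harris's inequality gives
$$P(x_n+Z(t)>u)\le P(S_n(t)>u\mid\tau>t),\qquad P(x_1+Z(t)<u)\le P(S_1(t)<u\mid\tau>t).$$
The probability that $Z(t)$ lies in an interval of given length tends to zero uniformly in the position of the interval, so $a_t\to\infty$. Moreover, $(Z(t)-c_t)/a_t$ is tight, and its subsequential limits have tails $O(e^{-cu^2})$.

These limits are infinitely divisible. An infinitely divisible law with such tails is Gaussian, possibly degenerate [12]. Also $(E[X;|X|\le y])^2=o(M_2(y))$, because either $EX=0$ or $EX^2=\infty$. The classical criterion for Gaussian limits of triangular arrays [13] now gives $tT(a_t)\to0$. It also shows that
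$$\sigma_t=tM_2(a_t)/a_t^2$$
is bounded and tends to the variance of the limit along each convergent subsequence.

Along such a subsequence, with $\sigma_t\to\sigma$, the process $Z(ut)/a_t$ converges after subtraction of a linear drift to Brownian motion of variance $\sigma$ [13]. A common drift does not affect the order. The function $u^{-\nu-n/2}h(y)e^{-|y|^2/2u}$ solves the heat equation and vanishes on $\partial W$. Hence killed Brownian motion, started from the GOE law and run for time $\sigma$, survives with probability $(1+\sigma)^{-\nu/2}$. Given survival, it has the GOE law dilated by $\sqrt{1+\sigma}$.

Using the Markov property at time $t$ and comparing with (i) at time $2t$, we conclude that
$$a_{2t}^2/a_t^2=1+\sigma_t+o(1),\qquad P(\tau>2t)/P(\tau>t)=(1+\sigma_t)^{-\nu/2}+o(1).$$
The function $M_2$ is nondecreasing and satisfies $M_2(cy)\ge c^2M_2(y)$ for $c\le1$. Therefore
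$$\sigma_{2t}\ge(2-o(1))\,\frac{\sigma_t}{1+\sigma_t}.$$
Since $\sigma_t>0$, iteration gives $\liminf\sigma_t\ge1$ along $t=2^i$. It follows, by monotonicity for all $t$, that
$$P(\tau>t)\le t^{-\nu/2+o(1)}. \tag{26}$$

Along $t=2^i$ we also have $a_t^2T(a_t)/M_2(a_t)=tT(a_t)/\sigma_t\to0$. The ratios $a_{2t}/a_t$ are bounded, so $y^2T(y)/M_2(y)\to0$ as $y\to\infty$. Thus $X$ is attracted to the normal law. The invariance principle holds at spatial scale $y$ and time scale $t(y)=\lfloor y^2/M_2(y)\rfloor=y^{2+o(1)}$.

We next bound the effect of one large first step. Consider the probability that walkers $1,\dots,n-1$ stay ordered and inside $[-y,y]$ up to time $t$, and the same probability for walkers $2,\dots,n$. Let $\pi(t,y)$ be the smaller of the two. Let the remaining walker jump outward by more than $4y$ at time one and move by less than $y$ afterwards. For $y>|x|$ this gives
$$P(\tau>t,\ S_n(t)-S_1(t)>y)\ge\tfrac12\,T(4y)\,\pi(t,y)\,P\big(\max_{k\le t}|Z(k)|<y\big). \tag{27}$$

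Put $\nu'=\nu-(n-1)$. A step vector with nondecreasing coordinates decreases no gap. Since $X$ is nondegenerate, bounded steps of this kind increase any prescribed gap by a fixed amount with positive probability. Hence there is a bounded open set $U$, with closure in the chamber of $n-1$ walkers, such that these walkers can reach $NU$ in order for every large integer $N$.

By (1), there are $c>0$ and $K_0$ with the following property for all large integers $\ell$. Brownian motions started in $\overline U/\ell$ stay ordered inside $(-K_0,K_0)$ up to time one, and end in $U$, with probability at least $c\ell^{-\nu'}$. By the invariance principle, the corresponding passage of the walks from $\ell^iU$ to $\ell^{i+1}U$ in $t(\ell^{i+1})$ steps has probability at least $c\ell^{-\nu'}/2$ for large $i$. Choosing $\ell$ large and multiplying these bounds yields
$$\pi(t(y),K_0y)\ge c'y^{-\nu'-1/4},\qquad y=\ell^i,\ i\text{ large}.$$
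Together with (26) and (27), this gives $T(y)\le y^{-(n-1)+1/4+o(1)}$. In particular $E|X|^{n-3/2}<\infty$.

Since $n\ge4$, the earlier estimates now apply, after normalizing the variance. By (20),
$$P(\tau>t)\le CR^{-\nu}M_{n-1}(R).$$
By (25) for $n-1$ walkers, $\pi(t,KR)\ge cR^{-\nu'}$ for large $K$ and $t$, with $c$ independent of $K$. Along $t=2^i$ we have $a_t\le CR$, because $\liminf\sigma_t\ge1$.

Put $g(y)=y^{n-1}T(y)/M_{n-1}(y)$. The Gaussian tail of the GOE law and (27) give, along $t=2^i$,
$$Ce^{-cK^2}\ge\limsup P\big(S_n(t)-S_1(t)>KR\mid\tau>t\big)\ge c'K^{1-n}\limsup g(4KR).$$
Since $g(y')\le2^{n-1}g(y)$ for $y\le y'\le2y$, we obtain $\limsup_{y\to\infty}g(y)\le CK^{n-1}e^{-cK^2}$. Letting $K\to\infty$ shows that $g(y)\to0$. Finally,
$$yM_{n-1}'(y)/M_{n-1}(y)=(n-1)g(y)$$
for almost every $y$, so $M_{n-1}$ is slowly varying. ∎

In summary, for each fixed $n\ge4$ we have characterized the step distributions for which vicious walkers have the GOE limit. For balanced regularly varying tails of index $\alpha>2$ we have found the survival asymptotics and the limits in both cases (A) and (B). In case (B), the number of particles in the resulting Dyson model is the largest $m\le n$ with $E|X|^{m-1}<\infty$. Theorem 1 excludes the GOE limit when the variance is infinite, but it does not identify what replaces it. That question, and the corresponding problem with a wall, are not treated here.
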